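# A Sharp Codimension-Three Bound for Free Boundary Singularities in the Control of Semilinear Obstacle Problems, Where the Control Lifts the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the free boundary of an optimal state in the distributed control of a semilinear obstacle problem for the Laplacian, in dimension $n\ge3$, with smooth data and a quadratic control cost. We work in a region where the obstacle is nondegenerate, the cost decreases with the state, and the optimal control is nonnegative and stays away from its bounds. There the free boundary is $C^\infty$ outside a countably $(n-3)$-rectifiable set, and the dimension $n-3$ is attained for every $n$. For $n=3$ each singular point is an isolated, nondegenerate contact of two smooth sheets, and the optimal control is locally Lipschitz. For unconstrained three-dimensional problems satisfying concavity and global monotonicity assumptions, singular points occur for at most countably many weights of the control cost.

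## 1. Introduction

This paper is concerned with the shape of the contact set of an optimal state, when the state solves a semilinear obstacle problem and the control is a distributed force.

First-order conditions for such problems are due to Mignot [16], Mignot and Puel [17], and Barbu [1]; for second-order conditions see Christof and Wachsmuth [5]. Bonnans and Tiba [2] obtained Pontryagin's principle for a general maximal monotone graph. For the obstacle graph and a quadratic control cost, their Theorem 5.2 and Remark 5.1 express the optimal control as the projection of a costate. This costate solves a linear equation off the contact set and vanishes where the obstacle exerts a force.

Regularity of the control follows, but only away from the contact set. To go further one must know the free boundary. That boundary depends in turn on the control, and the available regularity $H^1\cap L^\infty$ is too weak for Caffarelli's theory [3], [4]. Even for a smooth force there are singular points [20], and they may form a set of dimension $n-1$ (see [8] for their fine structure). They disappear for generic data when $n\le4$ [7], and recent preprints treat $n=5,6$ [12], [23]. These theorems do not apply to an optimal control, which cannot be perturbed at will.

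We show that optimality itself removes most singularities. Consider a region where the obstacle is nondegenerate, the cost decreases with the state, and the control is nonnegative with inactive bounds. For every control that is locally optimal in $L^\infty$, we prove the following in that region.

- The free boundary is $C^\infty$ outside a countably $(n-3)$-rectifiable set (Theorem 6.1).
- If $n=3$, the only singularity is an isolated quadratic contact of two smooth sheets, and the control is locally Lipschitz (Theorem 6.2).

No assumption is made on the contact set, and Lemma 2.1 gives conditions on the data that imply the hypotheses. Under those conditions and a concavity assumption, three-dimensional global solutions have no singular point, except for countably many weights of the control cost (Theorem 6.3). The dimension $n-3$ is attained by a global solution (Theorem 7.1). Without the sign of the control the dimension can be $n-1$ (Remark 7.1).

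The proof has two main ingredients. The first is a stability inequality: the gain obtained by changing the contact set is at most quadratic in the change of the control. The second is a pair of explicit kernels, which bound the contact set and the costate at the same time and so break the circular dependence described above.

Several ideas are borrowed. Stability has been used to exclude singularities in unstable free boundary problems [19]; see [6] for such problems in control theory. Our first kernel was suggested by Franceschini and Savin [10], who excluded frequencies between 2 and 3 in the thin obstacle problem by an integration by parts. The barrier separating two sheets follows an idea of [7]. The use of ordered families for generic regularity goes back to [11], [18], and [7], and our ordering argument is that of Topkis [21].

Section 2 gives the hypotheses and Section 3 the stability inequality. Sections 4 and 5 analyze the state and costate near a free boundary point. The main theorems are proved in Section 6, and Section 7 shows their sharpness. The Appendix contains an expansion lemma for the Laplacian in a half-space.

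## 2. Setting the Problem

Let $\Omega\subset\mathbb R^n$, $n\ge3$, be bounded, open, and Lipschitz. Let $\beta$ be the obstacle graph: $\beta(r)=\{0\}$ for $r>0$, $\beta(0)=(-\infty,0]$, and $\beta(r)=\varnothing$ for $r<0$. The state equation is

$$-\Delta y+\varphi(x,y)+\beta(y)\ni u\quad\text{in }\Omega,\qquad y=y_b\quad\text{on }\partial\Omega.\tag{2.1}$$

We assume $\varphi\in C^\infty(\bar\Omega\times\mathbb R)$, $\varphi_y\ge0$, and $0\le y_b\in C^\infty(\bar\Omega)$. A smooth nonzero obstacle is reduced to this case by subtraction.

For $u\in L^\infty(\Omega)$ there is a unique solution $y_u\in H^1\cap L^\infty$, which belongs to $W^{2,s}_{\rm loc}$ for all $s<\infty$ (see [14]). Its reaction is

$$\xi_u:=-\Delta y_u+\varphi(\cdot,y_u)-u=(\varphi(\cdot,0)-u)\mathbf 1_{\{y_u=0\}}\ge0.$$

The map $u\mapsto y_u$ is nondecreasing, and $|y_u-y_v|\le G|u-v|$, where $G$ is the Green operator of $-\Delta$ in $\Omega$.

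Given $L\in C^\infty(\bar\Omega\times\mathbb R)$, $\alpha>0$, and a closed interval $K$, the control problem is

$$\min J(u):=\int_\Omega\Big(L(x,y_u)+\frac\alpha2u^2\Big)dx,\qquad u\in L^\infty(\Omega),\quad u(x)\in K\ \text{a.e.}\tag{2.2}$$

Let $\bar u$ be a local solution for the $L^\infty$ norm, and $\bar y$ its state. We consider an open set $U\subset\Omega$ such that

$$\varphi(x,0)>0\quad\text{and}\quad L_y(x,\bar y(x))<0\qquad\text{for }x\in U,\tag{2.3}$$

$$\bar u\ge0\text{ in }U,\quad\text{and }\bar u|_U\text{ takes its values in a compact subset of }\operatorname{int}K.\tag{2.4}$$

For a tracking cost whose target lies above the obstacle, the second condition in (2.3) holds automatically near the contact set. We write

$$D=\{\bar y>0\},\qquad\Lambda=\Omega\setminus D,\qquad\Gamma=\partial D\cap U.$$

A point of $\Gamma$ is *regular* if, near it, $\Gamma$ is a $C^\infty$ hypersurface with $D$ on one side only, and $\bar y|_D$ and $\bar u|_D$ are $C^\infty$ up to $\Gamma$. The other points of $\Gamma$ form the *singular set* $\Sigma$, which is closed in $U$.

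**Lemma 2.1.** *Assume that*

$$K=\mathbb R\quad\text{and}\quad-C_0\le L_y<0\ \text{ on }\bar\Omega\times[0,\infty).\tag{2.5}$$

*Then (2.2) has a global solution. Every local solution is nonnegative, and satisfies (2.3), (2.4) with $U=\{x\in\Omega:\varphi(x,0)>0\}$.*

*Proof.* Put $M=C_0\|G1\|_\infty/\alpha$, and allow $K$ to be any closed interval containing $[0,M]$. For a local solution $\bar u$, let $v=\operatorname{Proj}_{[0,M]}\bar u-\bar u$. Since $y_{\bar u+tv}\ge\bar y-tGv^-$ for $t>0$,

$$J(\bar u+tv)-J(\bar u)\le t\alpha\int(Mv^-+\bar uv)+O(t^2)=-t\alpha\int v^2+O(t^2).$$

Hence $0\le\bar u\le M$. For $K=[-j,j]$, $j\ge M$, a global solution exists by weak compactness. By the bound just proved the optimal value does not depend on $j$, so this solution is also optimal for $K=\mathbb R$. □

Below, $c$ and $C$ are positive constants, $\|\cdot\|$ is the $L^2$ norm, and $(f)_{x,r}$ is the mean of $f$ over $B_r(x)$. Sobolev functions are taken quasi-continuous. Thus $H^1_0(D)$ consists of the elements of $H^1_0(\Omega)$ that vanish quasi-everywhere on $\Lambda$. Except in Theorem 6.3, we divide $J$ by $\alpha$ and assume $\alpha=1$.

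## 3. The Stability Inequality

### 3.1. *Linearization of the Smooth Terms*

Set

$$g=\varphi(\cdot,\bar y),\quad a=\varphi_y(\cdot,\bar y),\quad\ell=-L_y(\cdot,\bar y),\quad A=-\Delta+a,\quad\bar\xi=\xi_{\bar u},\quad p=\bar u.$$

We will see that $p$ is the costate in $U$. For $v\in L^2(\Omega)$, let $w=w[v]\in H^1_0(\Omega)$ solve

$$\bar y+w\ge0,\qquad\xi:=Aw+\bar\xi-v\ge0,\qquad\xi(\bar y+w)=0.\tag{3.1}$$

Then $w[0]=0$, and $\xi\in L^2$ by the Lewy–Stampacchia inequality. Kato's inequality gives $A|w[v_1]-w[v_2]|\le|v_1-v_2|$. The map $w[\cdot]$ is therefore Lipschitz for the $L^1$ norms, as well as from $L^2$ to $H^1_0$.

Fix concentric balls $O_1\Subset O_2\Subset O_3\Subset U$.

**Lemma 3.1.** *For all $v\in L^2(\Omega)$ vanishing outside $O_3$,*

$$\int\ell\,w[v]\le\int pv+C\|v\|^2.\tag{3.2}$$

*Proof.* Suppose first that $|v|\le\delta$, with $\delta$ small. Then $\bar u+v$ is feasible and $J(\bar u+v)\ge J(\bar u)$. Its state $y$ satisfies $y-\bar y=w[v-R]$, where $R=\varphi(\cdot,y)-g-a(y-\bar y)$. As $\|R\|_{L^1}\le C\|v\|^2$, a Taylor expansion of $L$ gives (3.2).

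For general $v$, replacing $v$ by $v\mathbf 1_{\{|v|\le\delta\}}$ changes it by at most $\|v\|^2/\delta$ in $L^1$. This changes both integrals in (3.2) by at most $C\|v\|^2$. □

### 3.2. *The Costate and the Second-Order Gain*

We call $(z,v)\in H^1_0(D)\times L^2(\Omega)$ a *test pair* if $z$ and $v$ vanish outside $O_1$ and $Az=v$ in $D$.

**Theorem 3.1.** (i) *We have $\eta p\in H^1_0(D)$ for all $\eta\in C_c^\infty(U)$. In $U$, the distribution $\nu:=\ell-Ap$ is a nonnegative Radon measure carried by $\Lambda$.*

(ii) *For every test pair, the solution $(w,\xi)$ of (3.1) satisfies $w\ge z$ and*

$$\int_{O_1}w\,d\nu+\int_{O_1}p\,\xi\le C\|v\|^2.\tag{3.3}$$

*Both integrands are nonnegative, and $C$ does not depend on the pair.*

*Proof.* No sign is assumed outside $U$, so we first damp the perturbation. Let $\chi=\mathbf 1_{O_3\setminus O_1}$ and $N\ge0$. Let $w_N$ solve (3.1) with $A+N\chi$ in place of $A$. Then $w_N=w[v-N\chi w_N]$ and $\|w_N\|\le C\|v\|$. Put $h_N=w_N-z$.

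In $D$ we have $(A+N\chi)h_N\ge0$. Since $h_N\ge-\bar y-z$, we have $h_N^-\in H^1_0(D)$, and testing with this function gives $h_N\ge0$.

Outside $\bar O_1$ we have $h_N=|w_N|$, so Kato's inequality gives $-\Delta h_N+N\chi h_N\le0$ there. Apply the mean value inequality for $-\Delta+N$ near $\partial O_2$, and then the maximum principle in $\Omega\setminus O_2$. We obtain

$$\sup_{\Omega\setminus O_2}h_N\le\varepsilon_N\|h_N\|_{L^1(O_3)},\qquad\varepsilon_N\to0\ \text{ as }N\to\infty.\tag{3.4}$$

As $\inf_{O_3}\ell>0$, we can fix $N$ so that $\int\ell h_N\ge c\|h_N\|_{L^1(\Omega)}$. Lemma 3.1, applied to $v-N\chi h_N$, and the inequality $p\chi h_N\ge0$ give

$$c\|h_N\|_{L^1}\le\int(pv-\ell z)+C\|v\|^2.$$

Replacing $(z,v)$ by $(tz,tv)$ and letting $t\to0^\pm$, we find

$$\int pv=\int\ell z\quad\text{for every test pair.}\tag{3.5}$$

Hence $\|h_N\|_{L^1}\le C\|v\|^2$. By the $L^1$ Lipschitz property, $h:=h_0=w[v]-z$ satisfies

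$$h\ge0,\qquad\|h\|_{L^1}\le C\|v\|^2.\tag{3.6}$$

We now prove (i). Taking $z=0$ in (3.5) shows that $p=0$ a.e. on $\Lambda\cap O_1$. Next let $\eta\in C_c^\infty(O_1)$ and $f\in L^2(D)$, and let $\zeta\in H^1_0(D)$ solve $A\zeta=f$ in $D$. With $z=\eta\zeta$, (3.5) reads

$$\int\eta p\,f=\int\ell\eta\zeta+\int p\,(2\nabla\eta\cdot\nabla\zeta+\zeta\Delta\eta).$$

The right side is a continuous linear form in $\zeta\in H^1_0(D)$. By symmetry of $A$, it follows that $\eta p\in H^1_0(D)$. Taking $z\in C_c^\infty(D\cap O_1)$ gives $Ap=\ell$ in $D\cap O_1$. The balls being arbitrary, these facts extend to $U$.

For $0\le\eta\in C_c^\infty(U)$, test this equation with $\min(\eta,p/\varepsilon)$ and discard the nonnegative term containing $|\nabla p|^2/\varepsilon$. As $\varepsilon\to0$ we get $\langle Ap,\eta\rangle\le\int\ell\eta$, which proves (i).

For (ii), take $0\le\eta\in C_c^\infty(O_3)$ with $\eta=1$ on $O_2$. We have

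$$\langle Ah,\eta p\rangle=\int\eta p\xi,\qquad\langle Ap,\eta h\rangle=\int\ell\eta h-\int\eta h\,d\nu.$$

Subtraction gives

$$\int\eta p\xi+\int\eta h\,d\nu=\int\ell\eta h-\int h\,(2\nabla p\cdot\nabla\eta+p\Delta\eta).$$

By (3.4) with $N=0$ and (3.6), the right side is at most $C\|v\|^2$. Finally $h=w$ quasi-everywhere on $\Lambda$, hence $\nu$-almost everywhere, because $\nu\in H^{-1}_{\rm loc}$. □

We have thus obtained, in $U$,

$$\Delta\bar y=g\mathbf 1_D-p=(g-p)\mathbf 1_D,\qquad\Delta p=\nu-\ell+ap\ge-C.\tag{3.7}$$

In $D\cap U$ the function $p$ is $C^2$, and it is positive by the strong maximum principle. We will often use the consequence

$$\sup_{B_{r/2}(x)}p\le C(p)_{x,r}+Cr^2.\tag{3.8}$$

## 4. Study of the Free Boundary Points

### 4.1. *Regular Points*

We recall some facts about nonnegative solutions of $\Delta y=f\mathbf 1_{\{y>0\}}$ with $f$ bounded.

(a) Locally $y\le Cd^2$ and $|\nabla y|\le Cd$, where $d$ is the distance to $\{y=0\}$. Suppose that $f(x)\to1$ as $x\to x_0$, that $x_k\to x_0$ are free boundary points, and that $r_k\to0$. Then a subsequence of $r_k^{-2}y(x_k+r_k\cdot)$ converges in $C^1_{\rm loc}$ to an entire solution $Y$ with $f=1$, having $0$ on its free boundary. The indicators of the contact sets converge in $L^1_{\rm loc}$. These are consequences of the growth and nondegeneracy estimates in [4].

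(b) Such a $Y$ is convex, and its contact set has density $0$ or $1/2$ at the origin. If $Y$ is homogeneous of degree two, it is either $\frac12((e\cdot x)^+)^2$ or a nonnegative quadratic form [4].

(c) If $f$ is positive and Hölder continuous, and the contact set has positive upper density at a free boundary point, then $\{y>0\}$ is a $C^{1,\gamma}$ domain near that point [3], [4], [9]. If moreover $f\in C^{k,\gamma}$, $k\ge1$, the domain is $C^{k+1,\gamma}$ [13].

Write $d(x,r)=|\Lambda\cap B_r(x)|/|B_r|$. The next lemma uses only Theorem 3.1(i) and (3.7).

**Lemma 4.1.** *If $x_0\in\Gamma$ and $\limsup_{r\to0}d(x_0,r)>1/4$, then $x_0$ is regular.*

*Proof.* Since $p+C|x|^2$ is subharmonic, the mean and the supremum of $p$ over $B_r(x_0)$ have the same limit. This limit is zero, because $p$ vanishes on $\Lambda$. Thus (a) applies after division by $g(x_0)$.

We claim that for $x\in\Gamma$ near $x_0$ and small $r$,

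$$d(x,r)\ge1/4\quad\Longrightarrow\quad d(x,r/2)\ge1/4.$$

Otherwise (a) gives an entire solution whose contact set $\Lambda_\infty$ fills at least a quarter of $B_1$ and at most a quarter of $B_{1/2}$. By convexity $\Lambda_\infty\subset2\Lambda_\infty$, so these two sets coincide in $B_1$. The density of $\Lambda_\infty$ at $0$ is then $1/4$, contrary to (b).

Choose a small $r_1$ with $d(x_0,r_1)>1/4$. By continuity and the claim, $d(x,2^{-j}r_1)\ge1/4$ for all $j$ and all $x\in\Gamma$ near $x_0$. Since $\Delta p\ge-C$ and $p=0$ on $\Lambda$, the mean value inequality gives a uniform power decay of $p$ at these points. Interior estimates then show that $p$ is Hölder continuous near $x_0$.

By (c), $D$ is $C^{1,\gamma}$ near $x_0$. If $D$ is $C^{k,\gamma}$, Schauder estimates make $p$ and $\bar y$, hence $g-p$, of class $C^{k,\gamma}$ up to the boundary. By (c), $D$ is then $C^{k+1,\gamma}$. The result follows by induction. □

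### 4.2. *Decay of the Costate*

We first apply (3.3) to a perturbation that pushes the state down.

**Proposition 4.1.** *There is a set $Z$ with $\mathcal H^{n-3}(Z)=0$ such that*

$$\sup_{B_r(x)}p=O(r^{1/4})\quad\text{as }r\to0,\qquad\text{for every }x\in(\Lambda\cap U)\setminus Z.$$

*In particular $Z$ is empty if $n=3$.*

*Proof.* It suffices to work in a closed ball $O'\subset O_1$. Take $\eta\in C_c^\infty(O_1)$ with $0\le\eta\le1$ and $\eta=1$ near $O'$. For $t>0$ consider the test pair

$$z=-t\eta p,\qquad v=-t(\eta\ell-2\nabla\eta\cdot\nabla p-p\Delta\eta).$$

The function $h=w[v]-z\ge0$ satisfies $Ah=\xi-\bar\xi-t\eta\nu\le\xi$. Moreover $h\ge t\eta p-\bar y$, with equality where $\xi>0$. Hence (3.3) gives

$$\|\nabla h\|^2\le\int\xi h\le t\int\eta p\xi\le Ct^3.$$

For small $r$ take $t=r^{7/4}$, and define the compact set

$$F_r=\{x\in O':(h)_{x,r}\ge tr^{1/4}\}.$$

If $x\in(\Lambda\cap O')\setminus F_r$, then $(p)_{x,r}\le r^{1/4}+Cr^2/t\le Cr^{1/4}$.

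By Frostman's lemma [15], $F_r$ carries a measure $\mu$ with $\mu(B_s(x))\le s^{n-3}$ for all balls, and with mass $m\ge c\mathcal H^{n-3}_\infty(F_r)$. (For $n=3$ and $F_r\ne\varnothing$, take a Dirac mass.) Let $\mu_r=\mu*\mathbf 1_{B_r}/|B_r|$. Summation over dyadic annuli shows that the Newtonian potential of $\mu_r$ is at most $C/r$. Therefore

$$m\,tr^{1/4}\le\int h\,d\mu_r\le C\|\nabla h\|\,(m/r)^{1/2},$$

so that $m\le Ctr^{-3/2}=Cr^{1/4}$. Consequently $\limsup_jF_{2^{-j}}$ is $\mathcal H^{n-3}$-null. At the remaining points (3.8) gives the result. □

**Lemma 4.2.** *For $x_0\in\Sigma\setminus Z$ there is a unit vector $e$ such that*

$$\bar y(x_0+x)=\tfrac12g(x_0)(e\cdot x)^2+o(|x|^2).$$

*Proof.* Take $x_0=0$. Dividing $\bar y,p,g,\ell$ and the associated quantities by $g(0)$, we may assume $g(0)=1$. Then $\Delta\bar y=1+O(|x|^{1/4})$ in $D$.

Put $y_r=r^{-2}\bar y(r\cdot)$. The Weiss energy [22]

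$$W(r)=\int_{B_1}(|\nabla y_r|^2+2y_r)-2\int_{\partial B_1}y_r^2$$

satisfies

$$rW'(r)=2\int_{\partial B_1}(x\cdot\nabla y_r-2y_r)^2+O(r^{1/4}).$$

Hence $W(0^+)$ exists, $W(r)\ge W(0^+)-Cr^{1/4}$, and all limits of $y_r$ are homogeneous. By (b) and Lemma 4.1 they are quadratic forms. Let $q$ be one of them. Monneau's function [18], $M(r)=\int_{\partial B_1}(y_r-q)^2$, satisfies

$$\frac r2M'(r)=W(r)-W(0^+)+\int_{B_1}(y_r-q)\Delta(y_r-q)\ge-Cr^{1/4},$$

because the last integrand equals $q\ge0$ on the contact set. Thus $M(r)\to0$ and $y_r\to q$.

Suppose that $V=\{q=0\}$ has dimension at most $n-2$. Its trace on the unit sphere has zero capacity. So for small $\varepsilon$ the cone $\{\operatorname{dist}(x,V)>\varepsilon|x|\}$ carries a positive harmonic function $H$, homogeneous of degree in $[0,1/4)$ and vanishing on the lateral boundary. (If $V=\{0\}$, take $H=1$.)

Near $0$ the closed cone, apart from its vertex, lies in $D$. There $p>0$ and $-\Delta p=\ell-ap>0$. Comparison gives $p\ge cH$, which contradicts $0\notin Z$. Hence $q$ has rank one. □

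## 5. Third-Order Expansion at a Singular Point

Fix a point of $\Sigma\setminus Z$, and normalize so that it is the origin, $g(0)=1$, and $e=e_n$. Write $x=(x',x_n)$, $\Pi=\{x_n=0\}$, and $\psi=\bar y-x_n^2/2$. Then

$$\psi=o(|x|^2),\qquad\Delta\psi=\nabla g(0)\cdot x+O(|x|^2)-g\mathbf 1_\Lambda-p.\tag{5.1}$$

We denote by $dx'$ the surface measure on $\Pi$.

### 5.1. *Two Kernels*

Let $\Phi(\sigma)$ be the fundamental solution of $-\Delta$ evaluated at $(x',\sigma)$. Primes on $\Phi$ denote derivatives in $\sigma$, so that

$$\Phi'(\sigma)=-\sigma k(\sigma),\qquad k(\sigma)=c_n(|x'|^2+\sigma^2)^{-n/2}.$$

With $t=|x_n|$ and $\tau,s>0$, define

$$\theta_\tau(x)=\Phi''(t+\tau)-\Phi''(t),\qquad\Theta_s=\int_0^s\theta_\tau\,d\tau,$$

$$E_\tau(x)=\tfrac14\big[\Phi(t-\tau)-\Phi(t+\tau)\big]+\tfrac t2\big[\Phi'(t+\tau)-\Phi'(t)\big].$$

Differentiation gives

$$|\Theta_s|+|x||\nabla\Theta_s|\le C\min\big(s|x|^{-n},\,s^2|x|^{-n-1}\big).\tag{5.2}$$

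Let $\mathcal C=\{x\ne0:4nx_n^2\le|x'|^2\}$. By Lemma 4.2, this cone contains $\Lambda\setminus\{0\}$ near the origin.

**Lemma 5.1.** *The following hold in $\mathbb R^n\setminus\{0\}$.*

(i) $\Delta\Theta_s=2(\Phi''(s)-\Phi''(0))\,dx'\ge0$.

(ii) *$\Theta_s\ge0$ in $\mathcal C$, and $\Theta_s\ge cs^{1-n}$ in $\mathcal C\cap B_{s/2}$.*

(iii) *$E_\tau\ge0$ and $\Delta E_\tau=\theta_\tau-\frac14(\delta_{\tau e_n}+\delta_{-\tau e_n})$.*

*Proof.* We have

$$\Phi''(\sigma)=c_n\big((n-1)\sigma^2-|x'|^2\big)(|x'|^2+\sigma^2)^{-n/2-1}.$$

This function is negative and increasing for $0\le\sigma<|x'|/\sqrt{n-1}$, and nonnegative for larger $\sigma$. Hence $\theta_\tau\ge0$ in $\mathcal C$. If $x\in\mathcal C\cap B_{s/2}$ and $\tau\ge s/2$, then $\theta_\tau\ge-\Phi''(t)\ge c|x|^{-n}$. This proves (ii).

The function $\Theta_s$ is harmonic off $\Pi$, and its derivative in $t$ at $t=0$ is $\Phi''(s)-\Phi''(0)\ge0$. This proves (i).

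For harmonic $F$ one has $\Delta(x_nF/2)=\partial_nF$, which gives the equation in (iii) off $\Pi$. Both $E_\tau$ and $\partial_tE_\tau$ vanish at $t=0$, so there is no contribution on $\Pi$. Finally,

$$\Phi(t-\tau)-\Phi(t+\tau)=\int_{|t-\tau|}^{t+\tau}\sigma k(\sigma)\,d\sigma\ge2t\tau\,k(t+\tau),$$

whence $E_\tau\ge\frac{t^2}2(k(t)-k(t+\tau))\ge0$. □

**Proposition 5.1.** *In a neighborhood of the origin,*

$$|\Lambda\cap B_r|\le Cr^{n+1},\qquad p(x)\le C|x|,\qquad\int_\Pi\frac{\bar y}{|x'|^{n+2}}\,dx'<\infty,\tag{5.3}$$

$$|x_n|\le|x|^{4/3}\quad\text{on }\Lambda.\tag{5.4}$$

*Proof.* Let $\eta\ge0$ be a radial cutoff with small support, equal to $1$ near $0$. Test $\Delta p\ge-C$ with $\eta E_\tau$. This is legitimate for small $\tau$. Indeed $p$ is $C^2$ near $\pm\tau e_n$, and a cutoff at the origin leaves no error, since $p=O(|x|^{1/4})$ and $|E_\tau|+|x||\nabla E_\tau|=O(|x|^{2-n})$ there.

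We have $\int\eta E_\tau\le C\tau$, and $|E_\tau|+|\nabla E_\tau|\le C\tau$ on the support of $\nabla\eta$. Therefore

$$\int\eta p\,\theta_\tau\ge\tfrac14\big(p(\tau e_n)+p(-\tau e_n)\big)-C\tau.\tag{5.5}$$

Now test (5.1) with $\eta\Theta_s$. A cutoff at the origin again leaves no error, by (5.2) and $\psi=o(|x|^2)$. The linear term in (5.1) contributes nothing, since $\eta\Theta_s$ is even. The term $O(|x|^2)$ and the derivatives of $\eta$ contribute $O(s^2)$. Using $\psi=\bar y$ on $\Pi$, Fatou's lemma, and (5.5), we obtain

$$2\int_\Pi\eta\bar y\,(\Phi''(s)-\Phi''(0))\,dx'+\int_\Lambda\eta g\,\Theta_s+\frac14\int_0^s\big(p(\tau e_n)+p(-\tau e_n)\big)d\tau\le Cs^2.\tag{5.6}$$

All three terms are nonnegative. The second gives the bound on $|\Lambda\cap B_r|$. The first gives the integral bound in (5.3), since $s^{-2}(\Phi''(s)-\Phi''(0))\to c|x'|^{-n-2}$.

Fix $\delta>0$. For small $s$, the third term and Harnack's inequality give $p\le C_\delta s$ in $B_{2s}\cap\{|x_n|>\delta s\}$. By (3.8), $m(s)=\sup_{B_s}p$ then satisfies

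$$m(s)\le C_\delta s+C\delta\,m(2s).$$

Taking $C\delta\le1/4$ and iterating gives $m(s)\le Cs$. This proves (5.3).

It follows that $(|\Delta\psi|)_{0,r}\le Cr$. Write $\psi$ as a harmonic function plus a Newtonian potential, and subtract from the kernel its second-order Taylor polynomial at $x=0$. For a source at $\zeta$, the mean over $B_r$ of the absolute remainder is at most $C\min(r^2|\zeta|^{-n},r^3|\zeta|^{-n-1})$. So $\psi$ differs from a polynomial of degree two by $O(r^3|\log r|)$ in the mean over $B_r$. That polynomial is zero by (5.1).

Since $\Delta\psi\le C|x|$, the mean value inequality gives $\psi\ge-Cr^3|\log r|$ in $B_r$. As $\psi=-x_n^2/2$ on $\Lambda$, (5.4) follows. □

### 5.2. *The Thickness of the Contact Set*

**Proposition 5.2.** *There are $\lambda_\pm>0$ and quadratic forms $Q\ge0$ and $T$ on $\Pi$ such that, in $L^1_{\rm loc}$ as $R\to0$,*

$$p_R:=R^{-1}p(R\cdot)\to\lambda_+x_n^++\lambda_-x_n^-,\tag{5.7}$$

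$$\psi_R:=R^{-3}\psi(R\cdot)\to\psi_0=-\tfrac12Q(x')|x_n|-T(x')x_n+O(x_n^2|x|).\tag{5.8}$$

*In each half-space $\psi_0$ is a homogeneous cubic polynomial. Moreover, as Radon measures,*

$$R^{1-n}\nu(R\cdot)\rightharpoonup(\lambda_++\lambda_-)\,dx',\qquad R^{-1}\mathbf 1_{\Lambda/R}\,dx\rightharpoonup Q\,dx'.\tag{5.9}$$

*Proof.* We work in $\{x_n>0\}$; the other side is identical. By (3.7) and (5.3), $\nu(B_r)\le Cr^{n-1}$. With (5.4) this gives $\int|x_n||x|^{-n}d\nu<\infty$ near $0$.

Let $\eta$ be as before, and evaluate Green's representation of $\eta p$ in the half-space at $se_n$. For $\zeta\in\mathcal C$ the Green function is at most $Cs\zeta_n|\zeta|^{-n}$, so the volume term is $O(s)$. Since $p(se_n)\le Cs$, the Poisson integral of the nonnegative trace is also $O(s)$. Dividing by $s$ and letting $s\to0$ gives $\int_\Pi\eta p|x'|^{-n}dx'<\infty$.

Lemma A.1 with $k=1$ now provides a function $\lambda(r)$ such that, near $0$,

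$$\int_{x_n>0}\frac{|p-\lambda(|x|)x_n|}{|x|^{n+1}}\,dx+\int_0(|\lambda'|+r|\lambda''|)\,dr<\infty.\tag{5.10}$$

This proves (5.7) with $\lambda_+=\lambda(0^+)$. The convergence is locally uniform off $\Pi$, by interior estimates. By (5.4), $D$ contains the $C^{1,1/3}$ domain $\{x_n>2|x'|^{4/3}\}$ near $0$. Hopf's lemma holds in such domains and gives $\lambda_+>0$.

Choose a homogeneous cubic $P$, divisible by $x_n^2$, with $\Delta P=\nabla g(0)\cdot x$. Put

$$f=\eta\big(\psi+\lambda(|x|)x_n^3/6-P\big).$$

Its trace on $\Pi$ is $\eta\bar y$, and near $0$

$$\Delta f=-(p-\lambda x_n)-g\mathbf 1_\Lambda+O\big(|x|^2+|x|^2|\lambda'|+|x|^3|\lambda''|\big).$$

By (5.3), (5.4), and (5.10), Lemma A.1 applies with $k=3$. The terms of degree less than three vanish, since $f=o(|x|^2)$. This proves (5.8).

Finally, take Laplacians in (5.7) and (5.8), using (3.7) and (5.1). The nonnegative measures in (5.9) converge, and by (5.4) their limits are carried by $\Pi$. These limits are given by the jumps of the normal derivatives, which yields (5.9) and $Q\ge0$. □

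## 6. Returning to the Control Problem

### 6.1. *Size of the Singular Set*

We apply (3.3) a second time, now to a perturbation that lifts the state and opens a hole in the contact set.

**Proposition 6.1.** *At every point of $\Sigma\setminus Z$, the form $Q$ has rank at least two.*

*Proof.* Otherwise $\ker Q$ contains a subspace $V\subset\Pi$ of dimension $n-2$. Given $\varepsilon>0$, there is $0\le\chi\in C_c^\infty(\mathbb R^n)$, equal to $1$ near $V\cap\bar B_1$, with

$$\int x_n^2|D^2\chi|^2\le\varepsilon.$$

Indeed, let $d=\operatorname{dist}(\cdot,V)\ge|x_n|$. Take a fixed cutoff times a smooth function of $\log d/\log\delta$ that equals $1$ for $d\le\delta^2$ and $0$ for $d\ge\delta$. As $V$ has codimension two, the integral is $O(1/|\log\delta|)$.

For $t>0$ and small $R$, let $z=tp\,\chi(\cdot/R)$, with $v=Az$ in $D$ and $v=0$ on $\Lambda$. This is a test pair for fixed balls $O_i$ centered at $0$. Since $p_R\ge0$ and $\Delta p_R\ge-CR$, Caccioppoli's inequality gives

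$$\int|\nabla\chi|^2|\nabla p_R|^2\le C\int p_R^2|D^2\chi|^2+o(1).$$

The $p_R$ are locally bounded, so (5.7) implies, for small $R$,

$$\|v\|^2\le C\varepsilon\,t^2R^{n-2}.\tag{6.1}$$

Choose a small $\kappa$ such that $\chi=1$ within distance $2\kappa$ of $V\cap\bar B_1$. Choose at least $c\kappa^{2-n}$ disjoint balls of radius $\kappa$ centered on $V\cap B_1$. Dilating by $R$ gives balls $B^i$ of radius $r=\kappa R$.

On the original balls, $Q\le C\kappa^2$. So (3.8), (5.7), and (5.9) give, for $R$ small enough,

$$\sup_{B^i}p\le Cr,\qquad\nu(\tfrac12B^i)\ge cr^{n-1},\qquad|\Lambda\cap B^i|\le Cr^{n+1},$$

and $p\ge cr$ on a fixed portion of $\partial B^i$. The constants here and in (6.1) do not depend on $\varepsilon$ or $\kappa$.

Let $H^i$ solve $AH^i=0$ in $B^i$ with boundary values $p$. Then $H^i\ge cr$ on $\frac12B^i$. Let $G^i$ be the Green operator of $-\Delta$ in $B^i$. By (3.7), $G^i\nu\le\sup_{B^i}p+Cr^2\le Cr$.

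In $B^i$ we have $v=t\ell\mathbf 1_D\ge0$. Hence $w=w[v]$ satisfies $Aw\ge-\bar\xi\ge-C\mathbf 1_\Lambda$ there, and $w\ge z=tp$ on $\partial B^i$. Comparison gives $w\ge tH^i-CG^i\mathbf 1_\Lambda$. By symmetry of $G^i$,

$$\int_{\frac12B^i}w\,d\nu\ge ctr^n-C\int_{\Lambda\cap B^i}G^i\nu\ge ctr^n-Cr^{n+2}.$$

Take $t=Mr^2$, with a fixed $M$ so large that the right side is at least $r^{n+2}$. Summing over $i$ and using (3.3) and (6.1), we get

$$cR^{n-2}r^4\le C\varepsilon M^2R^{n-2}r^4.$$

This is false for small $\varepsilon$. □

**Theorem 6.1.** *Let $\bar u$ be a local solution of (2.2) in $L^\infty$, and assume (2.3) and (2.4). Then $\Sigma$ is contained in the union of an $\mathcal H^{n-3}$-null set and countably many Lipschitz graphs of dimension $n-3$. In particular,*

$$\dim_{\mathcal H}\Sigma\le n-3.$$

*Proof.* By (5.3), $\Sigma\setminus Z$ is the union of the sets

$$S_j=\{x\in\Sigma\setminus Z:\ |\Lambda\cap B_s(x)|\le js^{n+1}\ \text{for }s<1/j\}.$$

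Suppose that $0\in S_j$, that $0\ne x_k\in S_j$, $x_k\to0$, and that $x_k/|x_k|\to\zeta$. By (5.4), $\zeta\in\Pi$. Using (5.9) with $R=|x_k|$, we find

$$\int_{\Pi\cap B_s(\zeta)}Q\,dx'\le js^{n+1}\quad\text{for all }s>0.\tag{6.2}$$

Hence $Q(\zeta)=0$. So the tangent directions of $S_j$ at each of its points lie in $\ker Q$, which has dimension at most $n-3$ by Proposition 6.1.

Fix a countable dense family of $(n-3)$-dimensional subspaces. For each $x\in S_j$ there are a member $V$ of this family and an integer $i$ such that

$$\operatorname{dist}(\tilde x-x,V)\le\tfrac12|\tilde x-x|\quad\text{for all }\tilde x\in S_j\cap B_{1/i}(x).$$

A set of diameter less than $1/i$ whose points share the same $V$ and $i$ lies on a Lipschitz graph over $V$. Countably many such sets cover $S_j$. □

### 6.2. *The Three-Dimensional Case*

**Theorem 6.2.** *Under the hypotheses of Theorem 6.1, let $n=3$. Near each singular point, in suitable orthonormal coordinates centered there,*

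$$\Lambda=\{f_-(x')\le x_3\le f_+(x')\},$$

*where $f_\pm\in C^\infty$ and $f_+-f_-$ vanishes at $0$ with positive definite Hessian. On each side, $\bar y$ and $\bar u$ are $C^\infty$ up to the boundary. Consequently $\Sigma$ has no accumulation point in $U$, and $\bar u$ is locally Lipschitz in $U$.*

*Proof.* Here $Z=\varnothing$, and $Q$ is positive definite by Proposition 6.1. We show that $\bar y$ vanishes on the surface $x_3=T(x')$ near $0$.

First, $\psi_R\le\psi_0+o(1)$ locally uniformly. Off $\Pi$ this follows from interior estimates. Since $\{\psi>0\}\subset D$, (5.1) and (5.3) give $\Delta\psi_R^+\ge-C$ locally. The mean value inequality and (5.8) then show that $\psi_R^+$ is uniformly small near $\Pi$, where $\psi_0=0$.

Fix $\hat x'$ with $|\hat x'|=R$, and put $t=x_3-T(\hat x')$ and $\delta=Q(\hat x')/4\ge cR^2$. Consider the cylinder $\{|x'-\hat x'|<\varepsilon R,\ |t|<\varepsilon R\}$. If $R$ is small in terms of $\varepsilon$, then in this cylinder

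$$\bar y\le\tfrac12t^2-2\delta|t|+C_1\varepsilon^2R^3,$$

with $C_1$ independent of $\varepsilon$. Define

$$b=\tfrac12(1-C_2R)\big((|t|-\delta)^+\big)^2+C_1R\,|x'-\hat x'|^2.$$

Since $g-p\ge1-CR$, we have $\Delta b\le g-p$ for a large fixed $C_2$. For small $\varepsilon$,

$$b\ge\tfrac12t^2-\tfrac32\delta|t|+C_1R|x'-\hat x'|^2\qquad\text{and}\qquad\tfrac12\delta\varepsilon R\ge C_1\varepsilon^2R^3.$$

So $b\ge\bar y$ on the boundary of the cylinder. On $\{\bar y>b\}\subset D$ the function $\bar y-b$ is subharmonic, so this set is empty. Thus $\bar y(\hat x',T(\hat x'))=0$.

The surface splits $D$, near $0$, into two open sets $D^\pm$. As $\bar y$ and $\nabla\bar y$ vanish on it, each pair $(\bar y\mathbf 1_{D^\pm},p\mathbf 1_{D^\pm})$ satisfies the first equation in (3.7). It also has the properties in Theorem 3.1(i): we have $\eta p\mathbf 1_{D^\pm}\in H^1_0(D^\pm)$, and the truncation argument given there applies unchanged.

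The contact set of each pair has density $1/2$ at $0$. Lemma 4.1 therefore gives the smooth functions $f_\pm$ and the smoothness of $\bar y$ and $p$. By (5.9), $f_+-f_-=Q+O(|x'|^3)$, so all other nearby points of $\Gamma$ are regular. The last assertions follow, since $\Sigma$ is closed in $U$ and $\bar u=0$ on $\Lambda\cap U$. □

We now let the weight $\alpha$ vary.

**Theorem 6.3.** *Let $n=3$, assume (2.5), and let $\varphi(x,\cdot)$ and $L(x,\cdot)$ be concave on $[0,\infty)$. For all $\alpha>0$ outside a countable set, (2.2) has a unique global solution, and its free boundary has no singular point in $U=\{\varphi(\cdot,0)>0\}$.*

*Proof.* (a) *Ordering of the solutions.* Let $y_1,y_2,y_\vee,y_\wedge$ be the states of $u_1$, $u_2$, $u_\vee=\max(u_1,u_2)$, and $u_\wedge=\min(u_1,u_2)$. On the set where $y_1+y_2>y_\vee+y_\wedge$, both $y_1$ and $y_2$ are positive. Concavity and monotonicity give there

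$$\varphi(y_1)+\varphi(y_2)\ge\varphi(y_\wedge)+\varphi(y_1+y_2-y_\wedge)\ge\varphi(y_\wedge)+\varphi(y_\vee).$$

So $y_1+y_2-y_\vee-y_\wedge\in H^1_0(\Omega)$ is subharmonic where it is positive, and is therefore nonpositive. Since $L$ is concave and decreasing, it follows that $L(y_\vee)+L(y_\wedge)\le L(y_1)+L(y_2)$.

Let $u_i$ be global solutions for weights $\alpha_1\ge\alpha_2$. They are nonnegative by Lemma 2.1, and

$$0\le J_{\alpha_1}(u_\wedge)+J_{\alpha_2}(u_\vee)-J_{\alpha_1}(u_1)-J_{\alpha_2}(u_2)\le-\frac{\alpha_1-\alpha_2}2\int(u_1^2-u_\wedge^2).$$

If $\alpha_1>\alpha_2$, this gives $u_1\le u_2$. If $\alpha_1=\alpha_2$, it shows that $u_\wedge$ and $u_\vee$ are solutions. A weight with two solutions thus yields a nonempty interval $(\int u_\wedge,\int u_\vee)$, and different weights yield disjoint intervals. Hence uniqueness fails for at most countably many weights.

(b) *Singular weights.* Suppose that for uncountably many $\alpha$ some global solution $u_\alpha$ has a singular point $x_\alpha$. By Proposition 5.1, after passing to an uncountable subset, there is $j$ with the following property. For $s<1/j$, the set $\Lambda_\alpha\cap B_s(x_\alpha)$ has measure at most $js^4$ and lies within $s^{4/3}$ of a fixed plane through $x_\alpha$.

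In this subset there are $\alpha$ and $\alpha_k>\alpha$ with $x_k:=x_{\alpha_k}\to x_\alpha$. Otherwise each $\alpha$ would have a rational ball containing $x_\alpha$ and no $x_{\alpha'}$ with $\alpha'>\alpha$, and these balls would be distinct. Take $x_\alpha=0$. By (a), $\Lambda_\alpha\subset\Lambda_{\alpha_k}$.

Suppose $x_k=0$ for some $k$. The difference of the states, $d=y_\alpha-y_{\alpha_k}\ge0$, satisfies in $D_{\alpha_k}$

$$-\Delta d+\tilde a\,d=u_\alpha-u_{\alpha_k}\ge0,$$

with $\tilde a\ge0$ bounded. By Theorem 6.2, $D_{\alpha_k}\cap U$ contains a ball with $0$ on its boundary. Since $d=O(|x|^2)$, Hopf's lemma forces $d=0$ in that ball. The two controls then coincide there, and Theorem 3.1(i) gives $\alpha Au_\alpha=-L_y=\alpha_kAu_\alpha$. This contradicts $L_y<0$.

So $R=|x_k|>0$, and we may assume $x_k/R\to\zeta$. On bounded sets, $\Lambda_\alpha/R$ lies within $o(1)$ of a plane through $x_k/R$. The limit measure $Q\,dx'$ in (5.9) has support $\Pi$, so $\zeta\in\Pi$. The measure bound for $\Lambda_{\alpha_k}$ now gives (6.2). Hence $Q(\zeta)=0$, which is impossible because $Q$ is positive definite. □

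## 7. Sharpness of the Bound

We construct a global solution whose noncontact set consists of two tangent bodies. Let $O=B_3\subset\mathbb R^3$, let $D_0$ be the union of the open unit balls centered at $\pm e_3$, and put

$$\Lambda_0=O\setminus D_0,\qquad\tau=(2|x_3|-|x|^2)^+/6.$$

**Lemma 7.1.** *Let $Y=b\tau^2$, where $b>0$ is smooth on each of the two closed balls and $b,1/b,|\nabla b|\le M$. Let $w\in H^2\cap H^1_0(O)$ and $0\le\xi\in L^2(O)$ satisfy $Y+w\ge0$ and $\xi(Y+w)=0$. Put $v=-\Delta w-\xi+\mathbf 1_{\Lambda_0}$. Then*

$$\int_{\Lambda_0}w+\int_{\partial D_0}w+\int\tau\xi\le C(M)\|v\|^2.$$

*Proof.* Write $V=\|v\|$ and $m=\int_{\partial D_0}w+\int\tau\xi$. Testing with $w$, and Kato's inequality, give

$$\|\nabla w\|^2+\int\xi Y+\int_{\Lambda_0}w\le CV^2,\qquad\Delta|w|\ge\xi\mathbf 1_{D_0}-|v|.\tag{7.1}$$

It follows that $\sup|w|+m\le CV$. We may therefore assume that $V$ is small and $m>0$.

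(a) *A weighted estimate.* In each ball of $D_0$ we have $|w|\le F+H$. Here $F\in H^2\cap H^1_0$ solves $-\Delta F=|v|$, and $H$ is harmonic with boundary values $w$. The boundary Hardy inequality gives $\|F/\tau\|_{H^1}\le CV$. Since $\tau\le|x|$, Hardy's inequality in $\mathbb R^3$ then gives $\||x|^{-2}F\|\le CV$. Integration over concentric spheres gives $\int_{D_0\cap B_R}H\le CRm$. Also $|\Lambda_0\cap B_R|\le CR^4$.

Let $0<\rho\le1/2$. For $R=2^j\rho\le1$, put $\mathcal A_0=B_\rho$ and $\mathcal A_j=B_R\setminus B_{R/2}$ if $j\ge1$. The local maximum estimate for $|w|$ on the $R/4$-neighborhood of $\mathcal A_j$ yields

$$\sup_{\mathcal A_j}|w|\le C\big(RV+mR^{-2}+R^{1/2}v_j\big),\qquad\sum_jv_j^2\le CV^2.$$

Here $v_j$ is the $L^2$ norm of $|v|+|x|^{-2}F$ on that neighborhood. With $\omega=(|x|^2+\rho^2)^{-1/2}$, summation gives $\int\omega^4w^2\le C(V^2+m^2\rho^{-5})$. Testing the equation with $\omega^2w$, we conclude that

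$$\sup_{B_\rho}|w|\le C(\rho^{1/2}V+m\rho^{-2}),\qquad\int\omega^2|\nabla w|^2\le C(V^2+m^2\rho^{-5}).\tag{7.2}$$

(b) *A Rellich identity.* Near $0$ let $X=\omega^2(-x',\,x_3^3/|x|^2)$, and put $s=|x_3|/|x|$. Then $\operatorname{div}X\le3s^2\omega^2$, which is bounded on $\Lambda_0$ because $s\le|x|/2$ there. In $\bar D_0$,

$$3X\cdot\nabla\tau=\omega^2|x|^2\Big(1-s^2+\frac{s^3(1-|x_3|)}{|x|}\Big),\qquad\tau|X|\le Cs\,\omega^2|x|^2.$$

Hence $X\cdot\nabla Y\ge c\,\omega^2|x|^2\tau$ in a small ball depending only on $M$.

By a partition of unity, join $X$ to a fixed smooth field that points into $D_0$ along the rest of $\partial D_0$. We obtain a Lipschitz field with compact support in $O$ such that, uniformly in $\rho$,

$$|X|\le C\omega,\qquad|DX|\le C\omega^2,\qquad\operatorname{div}X\le C\ \text{ on }\Lambda_0,$$

$$X\cdot\nabla Y\ge c\,\omega^2|x|^2\tau-CY,\qquad X\cdot N\ge c\,\omega^2|x|^2\ \text{ on }\partial D_0,$$

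where $N$ is the inner normal of $D_0$. Multiply the equation by $X\cdot\nabla w$. Since $\nabla w=-\nabla Y$ a.e. on $\{\xi>0\}$,

$$\int\xi\,X\cdot\nabla Y+\int_{\partial D_0}w\,X\cdot N=\int v\,X\cdot\nabla w+\int_{\Lambda_0}w\operatorname{div}X-\int\Big(DX\nabla w\cdot\nabla w-\tfrac12\operatorname{div}X\,|\nabla w|^2\Big).$$

By (7.1) and (7.2), for $0<\delta\le1/2$ the part of $m$ outside $B_{\delta\rho}$ is at most $C\delta^{-2}(V^2+m^2\rho^{-5})$.

(c) *Conclusion.* Put $r=\delta\rho$. Testing the second inequality in (7.1) with a cutoff gives

$$\int_{D_0\cap B_r}\xi\le C\Big(r\sup_{B_\rho}|w|+r^{3/2}V\Big).$$

By (7.2), the part of $m$ inside $B_r$ is therefore at most $C\delta^2(m+\rho^{5/2}V)$. Altogether,

$$m\le C\delta^2(m+\rho^{5/2}V)+C\delta^{-2}(V^2+m^2\rho^{-5}).$$

Fix $\delta$ small, and then take $\rho^5=\lambda m$ with a large fixed $\lambda$; this is allowed since $m$ is small. We get $m\le m/2+C(V^2+m^{1/2}V)$, hence $m\le CV^2$. □

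**Theorem 7.1.** *For every $n\ge3$ there are smooth data satisfying (2.5) for which (2.2) has a unique global solution, whose singular set in $U=\{\varphi(\cdot,0)>0\}$ is an $(n-3)$-sphere (a point if $n=3$).*

*Proof.* For $n=3$ take $\Omega=O$ and $D=D_0$. For $n\ge4$ rotate this configuration:

$$\Omega=\{(\tilde x,x_2,x_3)\in\mathbb R^{n-2}\times\mathbb R^2:(|\tilde x|-4,x_2,x_3)\in O\},$$

and define $D$ from $D_0$ in the same way. Put $\Lambda=\Omega\setminus D$. The two components of $D$ have analytic boundaries, which touch along the set in the statement.

Let $P\in H^1_0(D)$ solve $-\Delta P=1$. It is analytic up to the boundary of each component, and $P\le C\tau$. By the Cauchy–Kovalevskaya theorem, each closed component carries smooth functions $y_0,y_1$ with zero Cauchy data such that $\Delta y_0=1$ and $\Delta y_1=-P$ near the boundary. We choose them invariant under the rotations of $\tilde x$, with $y_0>0$ inside.

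For small $\kappa>0$ put $\bar y=y_0+\kappa y_1$ in $D$ and $\bar y=0$ on $\Lambda$. Then $\bar y=b\tau^2$ as in Lemma 7.1, with $M$ independent of $\kappa$. Let $g=\Delta\bar y+\kappa P$ in $D$ and $g=1$ on $\Lambda$. This function equals $1$ near $\partial D$, so it is smooth. Take

$$\varphi=g(x),\qquad L=-\kappa y,\qquad\alpha=1,\qquad K=\mathbb R,\qquad y_b=0.$$

Then $\bar y$ is the state of $\bar u=\kappa P$, with reaction $\mathbf 1_\Lambda$.

Let $\bar u+v$ be any control, with state $\bar y+w$ and reaction $\xi$. Thus $-\Delta w=v+\xi-\mathbf 1_\Lambda$. Green's formula gives

$$J(\bar u+v)-J(\bar u)=\tfrac12\|v\|^2-\kappa\Big(\int_\Lambda w+\int_{\partial D}|\nabla P|\,w+\int P\xi\Big).\tag{7.3}$$

For $n=3$, Lemma 7.1 bounds the bracket by $C\|v\|^2$.

For $n\ge4$ write $\Delta=\Delta_3+(n-3)r^{-1}\partial_r+r^{-2}\Delta_S$, where $r=|\tilde x|\in(1,7)$. Here $\Delta_S=\sum_{i<j}R_{ij}^2$, and the $R_{ij}$ are the rotation fields in $\tilde x$. By invariance, $\int_\Lambda\Delta_Sw=0$. Also $\Delta_Sw=\Delta_S(\bar y+w)$ vanishes a.e. on $\{\xi>0\}$. Multiplying the equation by $-\Delta_Sw$ therefore gives

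$$c\|\Delta_Sw\|^2\le\sum_{i<j}\|\nabla R_{ij}w\|^2=-\int v\,\Delta_Sw.$$

Hence $\|(\Delta-\Delta_3)w\|\le C\|v\|$. Apply Lemma 7.1 on almost every three-dimensional section, with $v+(\Delta-\Delta_3)w$ in place of $v$, and integrate. The bracket is again at most $C\|v\|^2$.

The constant does not depend on $\kappa$. So for small $\kappa$, (7.3) is at least $\|v\|^2/4$. □

**Remark 7.1.** The sign condition in (2.4) cannot be dropped. Let $\Omega=B_2$ and $\bar y=y_b=(1-|x|^2)^2$. Choose a smooth $p$ with $-1\le p\le0$, $p=0$ on $\partial\Omega$, and $\Delta p<0$ on the unit sphere. Take $\varphi=\Delta\bar y+p$, $L=y\Delta p$, $\alpha=1$, and $K=\mathbb R$. Then $\bar y$ is the state of $p$, and

$$J(p+v)-J(p)=\tfrac12\|v\|^2-\int p\,\xi_{p+v}\ge0.$$

So $p$ is optimal. Condition (2.3) holds near the unit sphere, and every point of that sphere is singular.

## Appendix

We prove a pointwise Dini estimate of a standard kind, in the form used in Section 5.

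**Lemma A.1.** *Let $k\ge1$ be an integer, and let $f\in H^1(\mathbb R^n_+)$ have bounded support. Assume that $\Delta f$ is a Radon measure in $\mathbb R^n_+$ and that*

$$\int x_n|x|^{1-n-k}\,d|\Delta f|+\int_\Pi|f|\,|x'|^{1-n-k}\,dx'<\infty.$$

*Then there are a polynomial $P_*$ of degree less than $k$, and homogeneous polynomials $P_r$ $(r>0)$ of degree $k$, all vanishing on $\Pi$, such that*

$$\int_{\mathbb R^n_+}\frac{|f(x)-P_*(x)-P_{|x|}(x)|}{|x|^{n+k}}\,dx+\int_0^\infty\big(|\partial_rP_r|+r|\partial_r^2P_r|\big)dr<\infty.$$

*In particular $P_r$ has a limit as $r\to0$, and $R^{-k}(f-P_*)(R\cdot)$ converges to this limit in $L^1$ on bounded sets.*

*Proof.* Green's representation reads $f(x)=\int\mathcal K(x,\zeta)\,d\mu(\zeta)$, where

$$d\mu=-\zeta_n\,d(\Delta f)+f\,d\zeta',\qquad\mathcal K(x,\zeta)=-\int_{-1}^1\partial_n\Phi(x'-\zeta',x_n+t\zeta_n)\,dt,$$

and $\Phi$ is the fundamental solution. Thus $\mathcal K$ is the Green function divided by $\zeta_n$, or the Poisson kernel if $\zeta_n=0$. It is jointly homogeneous of degree $1-n$, odd in $x_n$, and harmonic for $|x|<|\zeta|$. Its $L^1$ norms in $x$ over unit balls are uniformly bounded.

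Let $T_i(x,\zeta)$ be the term of degree $i$ in its Taylor series at $x=0$. The coefficients of $T_i$ are $O(|\zeta|^{1-n-i})$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Then

$$\int_{\mathbb R^n_+}\Big|\mathcal K-\sum_{i<k}T_i-\chi(|\zeta|/|x|)\,T_k\Big|\,\frac{dx}{|x|^{n+k}}\le C|\zeta|^{1-n-k}.$$

By homogeneity it suffices to check this for $|\zeta|=1$. The integrand is then $O(|x|^{1-n})$ for $|x|\le1/2$. For $|x|\ge1/2$ each term is separately integrable, since the last one vanishes for $|x|\ge1$.

Put

$$P_*=\sum_{i<k}\int T_i(\cdot,\zeta)\,d\mu(\zeta),\qquad P_r=\int\chi(|\zeta|/r)\,T_k(\cdot,\zeta)\,d\mu(\zeta).$$

By hypothesis $\int|\zeta|^{1-n-k}d|\mu|<\infty$, so both bounds follow from Fubini's theorem. □

## References

1. Barbu V. (1984) Optimal Control of Variational Inequalities. Pitman, London
2. Bonnans J. F., Tiba D. (1991) Pontryagin's principle in the control of semilinear elliptic variational inequalities. Appl. Math. Optim. 23:299–312
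3. Caffarelli L. A. (1977) The regularity of free boundaries in higher dimensions. Acta Math. 139:155–184
4. Caffarelli L. A. (1998) The obstacle problem revisited. J. Fourier Anal. Appl. 4:383–402
5. Christof C., Wachsmuth G. (2021) On second-order optimality conditions for optimal control problems governed by the obstacle problem. Optimization 70:2247–2287
6. Ferreri L., Mazari-Fouquer I., Prunier R. (2026) Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694
7. Figalli A., Ros-Oton X., Serra J. (2020) Generic regularity of free boundaries for the obstacle problem. Publ. Math. IHÉS 132:181–292
8. Figalli A., Serra J. (2019) On the fine structure of the free boundary for the classical obstacle problem. Invent. Math. 215:311–366
9. Focardi M., Gelli M. S., Spadaro E. (2015) Monotonicity formulas for obstacle problems with Lipschitz coefficients. Calc. Var. Partial Differential Equations 54:1547–1573
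10. Franceschini F., Savin O. (2024) Solutions to the thin obstacle problem and the 2D frequency. Preprint
11. Hardt R., Simon L. (1985) Area minimizing hypersurfaces with isolated singularities. J. Reine Angew. Math. 362:102–129
12. Kim S. (2026) Generic regularity for the classical obstacle problem in dimension five. arXiv:2611.39276
13. Kinderlehrer D., Nirenberg L. (1977) Regularity in free boundary problems. Ann. Scuola Norm. Sup. Pisa (4) 4:373–391
14. Kinderlehrer D., Stampacchia G. (1980) An Introduction to Variational Inequalities and Their Applications. Academic Press, New York
15. Mattila P. (1995) Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge
16. Mignot F. (1976) Contrôle dans les inéquations variationnelles elliptiques. J. Funct. Anal. 22:130–185
17. Mignot F., Puel J.-P. (1984) Optimal control in some variational inequalities. SIAM J. Control Optim. 22:466–476
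18. Monneau R. (2003) On the number of singularities for the obstacle problem in two dimensions. J. Geom. Anal. 13:359–389
19. Monneau R., Weiss G. S. (2007) An unstable elliptic free boundary problem arising in solid combustion. Duke Math. J. 136:321–341
20. Schaeffer D. G. (1977) Some examples of singularities in a free boundary. Ann. Scuola Norm. Sup. Pisa (4) 4:133–144
21. Topkis D. M. (1978) Minimizing a submodular function on a lattice. Oper. Res. 26:305–321
22. Weiss G. S. (1999) A homogeneity improvement approach to the obstacle problem. Invent. Math. 138:23–50
23. Generic regularity for the classical obstacle problem in dimension six (2026). arXiv:2612.20733
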